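# The Approximability of Data Allocation in Nonuniform Networks

Claude

*Autonomous unpublished manuscript*

Apers modeled the allocation of the fragments and operations of a distributed database by a graph of transmissions, in which an update is sent separately to every site that holds a copy. All channels in his network cost the same. We determine how well total transmission cost can be approximated in this model, for static schedules, when the channel costs form an arbitrary metric on $k$ sites.

Assuming the Unique Games Conjecture, for every sufficiently large $k$ there is a fixed network on which approximation within some factor $\Omega(\log^2 k/\log\log k)$ is NP-hard. This holds even if no transaction accesses more than two fragments. A randomized polynomial-time algorithm attains expected ratio $O(\log^2 k/\log\log k)$ on every network. For sites arranged along a path, the corresponding bounds are both of order $\log k$.

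Without any complexity assumption, the same orders of magnitude are shown to be the worst-case gaps of a linear programming cost-estimator.

Categories and Subject Descriptors: C.2.4 [**Computer-Communication Networks**]: Distributed Systems; F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems; H.2.2 [**Database Management**]: Physical Design

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Forking graph, hardness of approximation, integrality gap, replication, 0-extension

## 1. INTRODUCTION

The designer of a distributed database has to decide how many copies of each fragment to keep, where to keep them, and where to execute the operations on them. Apers [1] pointed out that these decisions cannot be taken one file at a time, because processing schedules send data from one fragment to another. He represented all transmissions in a *processing-schedules graph*. An update appears in it as a *forking graph*: the changes are computed at a notification node, which itself has to be allocated, and are sent once to every site with a copy.

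For this model Apers proved NP-hardness, gave an admissible cost-estimator for branch-and-bound search, and proposed a greedy algorithm. The algorithm came within about 3 percent of the optimum on small random instances. Throughout, a byte costs the same between any two sites. In a network that spans racks, cities, and continents this is far from true. We therefore ask how good an allocation algorithm, or an estimator, can be when channel costs differ.

Two special cases are well understood. If files are accessed independently, a constant factor can be guaranteed. If nothing is replicated, a factor $O(\log k/\log\log k)$ can be guaranteed for $k$ sites. We show that the combination introduced by Apers is harder than either. For static schedules and metric channel costs, and assuming the Unique Games Conjecture (UGC) for the lower bound, its approximation threshold is

$$\Theta\!\left(\frac{\log^2 k}{\log\log k}\right).$$

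On a path the threshold is $\Theta(\log k)$ under the same assumption, although the nonreplicated problem can be solved exactly there.

The reason is that the cost of a forking graph is essentially a product: the number of sites with a copy, times their distance from the notification node. We construct instances in which the losses in these two factors multiply, and then show that no greater loss can occur. The bounds are asymptotic and the constants have not been optimized. The lower bounds use channel costs of widely different magnitudes, and they say nothing about uniform networks.

Section 2 reviews earlier work, and Section 3 defines the problem and an estimator. Section 4 contains the constructions and the lower bounds. The matching algorithm is given in Section 5. The reduction used in Section 4 is proved in the Appendix.

## 2. OVERVIEW OF PREVIOUS RESEARCH ON APPROXIMATE ALLOCATION

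Casey's file allocation model [7] has unequal channel costs and sends each update from a fixed site to every copy. With metric costs it is an uncapacitated facility location problem, and can be approximated within 1.488 [21]. Constant factors are also known with storage capacities [2] and with multicast updates [20]. In these models a request concerns a single object. Golab et al. [16] treat queries over several tables, on servers of limited capacity, by graph partitioning.

Without forking graphs, Apers's problem is multiway cut [11]. With unequal channel costs it becomes 0-extension [18]. Călinescu, Karloff, and Rabani [6] approximated this within $O(\log k)$, and Fakcharoenphol et al. [14] within $O(\log k/\log\log k)$. The earthmover relaxation of Chekuri et al. [8] solves it exactly on a path.

Under the UGC, 0-extension is hard within $\Omega(\sqrt{\log k})$ [17, 22]. Chen and Zhu [9] recently raised this to $\Omega(\log^{1-\varepsilon}k)$. To our knowledge that is the best earlier lower bound that applies to our problem. Our lower bound exceeds the *upper* bound for 0-extension by a factor of order $\log k$. We know of no earlier polylogarithmic guarantee for general forking graphs on metric networks.

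Several of our tools are borrowed.

- The principle that integrality gaps of labeling problems yield UGC-hardness is due to Manokaran et al. [22] and was extended by Ene, Vondrák, and Wu [12]. We give a short direct reduction for the case we need, starting from a theorem of Bansal and Khot [3].
- Dense graphs without short cycles go back to Erdős and Sachs [13].
- Rounding a node according to its distance scale follows [6, 14].
- Exponential clocks were used for partitioning in [5, 23]. Filtser [15] used exponential shifts to trade the diameter of clusters against the number of clusters that meet a ball.
- Counting the records of a random order around a site is Cohen's argument [10].

For multiway cut itself, see [4] for recent approximation ratios. A proof of Khot's UGC [19] has been announced [24]. We keep the conjecture as an explicit hypothesis, so nothing here depends on that manuscript.

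## 3. ALLOCATION PROBLEM IN NONUNIFORM NETWORKS

### 3.1 The Cost of an Allocation

A *network* is a set $T$ of $k\ge3$ physical sites, called *sites* for short, with a rational metric $d$. It is a *path network* if $T$ is a set of real numbers and $d(s,t)=|s-t|$.

An *instance* consists of a network, a set $V\supseteq T$ of *nodes*, and a set of *forks*. The nodes outside $T$ are Apers's virtual sites. They stand for operations and for the copies of fragments used by individual transactions. A fork $e$ has a *notifier* $u_e\in V$, a set $R_e\subseteq V$ of *receivers*, and a rational weight $w_e\ge0$, which is frequency times volume. A fork with one receiver is an ordinary transmission, or *edge*.

An *allocation* is a map $f:V\to T$ that fixes every site. Its cost is

$$\operatorname{cost}(f)=\sum_e w_e\sum_{b\in f(R_e)}d(f(u_e),b).$$

Here $f(R_e)$ is a set, so receivers at the same site share one transmission. The minimum cost is denoted by $\mathrm{OPT}$. When all distances are 1, a fork whose nodes occupy $m$ sites costs $(m-1)w_e$, which is the cost for static schedules in [1, Sections 4.3 and 5]. As in that setting, there are no storage limits, and receivers do not relay updates.

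*Example 1.* Three sites on a campus are at distance 1 from each other and at distance 100 from a remote site. A fork of weight 1 has a receiver at each campus site. It costs 2 if its notifier is on the campus, and 300 if the notifier is remote. If the receivers share one campus site, a remote notifier costs only 100. Thus the copies may be spread out, or the notifier may be far away, but doing both is expensive.

Every instance can be produced by a workload whose transactions access at most two fragments. Take a large number $K$ and the following fragments and transactions, with query answers of negligible size.

- For each virtual site $v$ there is a fragment $G_v$, with an update whose forking graph has weight $K$.
- For each fork $e$ there is a fragment $F_e$, with an update whose forking graph has weight $w_e$. To compute its changes, this update sends $K$ units from its copy of $G_{u_e}$ to its notification node.
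- For each $v\in R_e$ there is a query that sends $K$ units from its copy of $F_e$ to its copy of $G_v$.

When $u_e$ or $v$ is a site, that site takes the place of the copy. The allocations in which no transmission of weight $K$ leaves a site correspond exactly to the allocations of the given instance, with equal cost. For a suitable $K$ of polynomial length, every other allocation costs more than all of these. Hence our lower bounds hold for such workloads.

### 3.2 An Admissible Estimator

We extend the earthmover relaxation [8] to forks. It has three kinds of variables:

- for each node $v$, a probability distribution $x_v$ on $T$, concentrated on $v$ if $v$ is a site;
- for each fork $e$ and each $v\in R_e$, a distribution $p_{e,v}$ on $T\times T$ with marginals $x_{u_e}$ and $x_v$;
- for each fork $e$, numbers $z_e(s,a)\ge0$ with $z_e(s,a)\ge p_{e,v}(s,a)$ for all $v\in R_e$.

Put

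$$\lambda_e=\sum_{s,a}z_e(s,a)\,d(s,a),$$

and let $\mathrm{LP}$ be the minimum of $\sum_e w_e\lambda_e$. This is a linear program of polynomial size.

An allocation gives a solution of the same cost, in which $z_e(s,a)$ indicates that the notifier is at $s$ and some receiver is at $a$. So $\mathrm{LP}\le\mathrm{OPT}$. Uniting nodes produces another instance. Therefore $\mathrm{LP}$ can be evaluated for every partially specified allocation of a search, and it is *admissible* in the sense of [1].

## 4. LOWER BOUNDS USING STATIC SCHEDULES

In this section we construct instances in which each fork, taken by itself, can be allocated cheaply, while every allocation of the whole is expensive. We then turn these instances into hardness results.

### 4.1 Switches, Blocks, and Bridges

A *switch system* is an instance in which every virtual site $v$, now called a *switch*, has two designated sites $v^+$ and $v^-$. For a site $t$ we put $t^+=t^-=t$. In addition, each fork $e$ gives each of its receivers a sign $\varepsilon_{e,v}$.

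The fork then has two *nominal placements*, one for each sign $\sigma$. In placement $\sigma$ the notifier is at $u_e^{\sigma}$ and each receiver $v$ is at $v^{\sigma\varepsilon_{e,v}}$. The *nominal cost* of the system is the sum, over the forks, of the average weighted cost of the two placements. An allocation remains free to put a switch at any site.

Let $x_v$ give mass $1/2$ to each of $v^+$ and $v^-$, and obtain $p_{e,v}$ and $z_e$ by averaging the two placements of $e$. This shows that

$$\mathrm{LP}\le\text{nominal cost}. \tag{1}$$

Our systems are built from two kinds of parts. Fix an integer $h\ge2$.

A *block* consists of $2^h$ sites, named by the strings in $\{0,1\}^h$. Two sites whose names first differ in position $\ell$ are at distance $\Lambda^{-\ell}$, where $\Lambda$ is specified below. Every site outside the block is at distance at least 1 from every site in it. The all-zero site is the *port* of the block.

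For each pair of sites of the block that differ in exactly one position $\ell$, there is an *inner switch of level $\ell$* with these two designated sites. We write $R(t)$ for the set of $h$ inner switches that have $t$ as a designated site.

Let $n_0$ be the number of inner switches in all blocks together, and put $\Lambda=h^2n_0$. Each inner switch of level $\ell$ is joined to one of its designated sites by an edge of weight $\Lambda^\ell/n_0$, called its *anchor*. All anchors together have nominal cost at most 1.

LEMMA 1. *If $\operatorname{cost}(f)<h^2$, then in every block $\sum_t|f(R(t))|\ge h2^{h-1}$.*

PROOF. Consider an inner switch of level $\ell$. It must be allocated to a site of its block that agrees with its designated sites in the first $\ell-1$ positions. Otherwise its anchor has length at least $\Lambda^{-(\ell-1)}$ and costs at least $\Lambda/n_0=h^2$.

Hence, for exactly one of its two designated sites $t$, the allocated site first differs from $t$ in position $\ell$. Charge the switch to that $t$. The switches charged to $t$ belong to $R(t)$ and have different levels, so they occupy different sites. The block has $h2^{h-1}$ inner switches. □

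Now take two blocks such that all distances between them equal 1. A *bridge of weight $w$* is a switch whose designated sites are the two ports. For each of the $2^{h+1}$ sites $t$ of the two blocks, there is a fork of weight $w2^{-h-1}$ with the bridge as notifier and $R(t)$ as receivers. The signs are chosen so that all receivers are at $t$ when the bridge is in the block that does not contain $t$.

That nominal placement has one transmission, of length 1. The other has at most $h$ transmissions, each of length at most $1/\Lambda$. So the forks of a bridge have nominal cost at most $w$. For actual allocations, Lemma 1 immediately gives the following.

LEMMA 2. *Let $\operatorname{cost}(f)<h^2$. If a bridge of weight $w$ is allocated at distance at least $r$ from every site of one of its blocks, then its forks into that block cost at least $wrh/4$.*

### 4.2 Path Networks

THEOREM 1. *For every $k\ge8$ there is a switch system on a path network with $k$ sites that has nominal cost at most 3 and $\mathrm{OPT}\ge(\lfloor\log_2k\rfloor-1)/8$.*

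PROOF. Let $h=\lfloor\log_2k\rfloor-1$. Take two blocks and one bridge of weight 1. Put each remaining site at distance 1 from all other sites. The nominal cost is at most 2. Wherever the bridge is allocated, it lies outside one of the blocks. So $\mathrm{OPT}\ge h/4$ by Lemma 2.

Now move site $t$ of block $i\in\{0,1\}$ to the real number $i+\sum_\ell t_\ell\Lambda^{-\ell}$, and move the remaining sites to $3,4,\ldots$. Since $\Lambda\ge3$, every distance keeps at least half its value. Distances between sites of the blocks grow by a factor of at most $3/2$. The two bounds follow. □

### 4.3 Arbitrary Networks

In Theorem 1 the bridge need only be at distance 1 from a block. To gain a second factor we force many bridges to be far from *both* their blocks. This is done by making the bridges themselves the receivers of other forks.

THEOREM 2. *For every sufficiently large $k$ there is a switch system on $k$ sites that has nominal cost at most 5 and $\mathrm{OPT}=\Omega(\log^2k/\log\log k)$.*

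PROOF. Put

$$h=\left\lfloor\frac{\log_2k-1}{2}\right\rfloor,\quad N=2^h,\quad \Delta=h^2,\quad \rho=\left\lfloor\frac{h}{10\log_2h}\right\rfloor,\quad D=\Delta\rho,$$

and let $k$ be large enough that $\rho\ge1$. We will show that $\mathrm{OPT}\ge h\rho/4$.

*The graph.* Start with $N$ isolated vertices. As long as possible, join two vertices that have degree less than $\Delta$ and are at distance more than $2\rho$. The resulting graph $H$ has maximum degree at most $\Delta$ and no cycle of length at most $2\rho+1$. Consequently every ball of radius $\rho$ in $H$ induces a forest.

At the end, the vertices of degree less than $\Delta$ lie in one ball of radius $2\rho$. Their number is thus at most $2\Delta^{2\rho}\le2\cdot2^{0.4h}\le N/2$. So $H$ has $m\ge N\Delta/4$ edges.

*The network.* There are two *sides*, $i=0,1$. Each side has a block $(i,p)$ for every vertex $p$ of $H$. This uses $2^{2h+1}\le k$ sites. Sites in different blocks $(i,p)$ and $(i,q)$ of one side are at distance $\min\{d_H(p,q),\rho\}$. Sites on different sides are at distance $D$. Each remaining site is at distance $D$ from all others. These distances form a metric, because blocks have diameter less than 1 and sides have diameter at most $D$.

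*The forks.* On each side $i$, every edge $pq$ of $H$ gets a bridge of weight $1/m$ between the blocks $(i,p)$ and $(i,q)$.

There is one more switch, the *root*, whose designated sites are a port on side 0 and a port on side 1. For every block $(i,p)$ there is a *root fork* of weight $1/(ND)$. Its notifier is the root, and its receivers are the bridges incident with the block. The signs are chosen so that all these bridges are at the port of $(i,p)$ when the root is on the other side.

That placement has one transmission, of length $D$. The other placement has at most $\Delta$ transmissions, each of length at most $\rho$. So the $2N$ root forks have nominal cost at most 2. The forks of the bridges contribute at most 2, and the anchors at most 1.

*The cost of an allocation.* We may assume $\operatorname{cost}(f)<h^2$. Choose a side $i$ that does not contain the site of the root. Call the bridge of the edge $pp'$ on this side *near* if it is allocated in a block $(i,q)$ with $d_H(q,p)<\rho$ or $d_H(q,p')<\rho$. There are two cases.

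(1) *At least $m/2$ bridges of side $i$ are not near.* Each of them is at distance at least $\rho$ from both its blocks. By Lemma 2 their forks cost at least

$$\frac m2\cdot2\cdot\frac{\rho h}{4m}=\frac{h\rho}{4}.$$

(2) *At least $m/2$ bridges of side $i$ are near.* Consider the near bridges allocated to one site $b$, in block $(i,q)$. Their edges lie in the ball of radius $\rho$ around $q$, so they form a forest. They are therefore incident with at least as many vertices as there are edges. For each such vertex $p$, the root fork of $(i,p)$ makes a transmission of length $D$ to $b$.

Summing over $b$ gives at least $m/2$ different transmissions, each costing $1/N$. Their total cost is at least $\Delta/8=h^2/8\ge h\rho/4$. □

### 4.4 Complexity of Approximate Allocation

THEOREM 3. *Assume the UGC. Fix a switch system with nominal cost at most $C$ and $\mathrm{OPT}\ge A$, where $A>C>0$. For every $1\le\alpha<A/C$, it is NP-hard to approximate the minimum cost within a factor $\alpha$ for instances on the network of this system.*

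PROOF. See Appendix. □

COROLLARY 1. *Assume the UGC. There is a constant $c>0$ such that for every sufficiently large $k$:*

(a) *on some fixed network with $k$ sites, approximating the minimum cost within $c\log^2k/\log\log k$ is NP-hard;*

(b) *on some fixed path network with $k$ sites, approximating it within $c\log k$ is NP-hard.*

*Both statements hold for workloads in which each transaction accesses at most two fragments.*

The corollary concerns the value of the optimum. It therefore limits admissible estimators as well as allocation algorithms. Under the UGC, and unless P = NP, no admissible estimator computable in polynomial time always comes within these factors of the true cost.

## 5. APPROXIMATE DATA ALLOCATION USING STATIC SCHEDULES

We now show that the bounds of Section 4 are the best possible, by rounding an optimal solution of the linear program. Scale the metric so that the smallest distance between distinct sites is 64. A *scale* is an integer $j$ with $0\le j\le\lceil\log_2\operatorname{diam}T\rceil$.

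### 5.1 Algorithm *scaled_data_allocation*

The algorithm first chooses for each node a scale at which its distribution is concentrated. It then selects a site for the node at that scale.

A site $c$ is a *$j$-center* of a node $v$ if $x_v$ gives mass more than $3/4$ to the sites at distance less than $2^{j+1}$ from $c$. Two $j$-centers of one node are less than $4\cdot2^j$ apart. We call $v$ *$j$-close* to a site $a$ if $v$ has a $j$-center within distance $32\cdot2^j$ of $a$.

To measure concentration, define

$$\psi_j(r)=\min\{1,\max\{0,\,2-r/2^j\}\},\qquad \Phi(y)=\max\{0,\,4y-3\},$$

$$n_v^j(a)=\sum_{a'}x_v(a')\,\psi_j(d(a,a')),\qquad m_v(j)=\sum_a x_v(a)\,\Phi(n_v^j(a)).$$

The number $m_v(j)$ lies in $[0,1]$, is nondecreasing in $j$, and equals 1 at the largest scale. If $\Phi(n_v^j(a))>0$, then $a$ is a $j$-center of $v$.

Let $W(u,v)$ be the minimum of $\mathbb E\,d(s,a)$ over joint distributions of $(s,a)$ with marginals $x_u$ and $x_v$. Note that $W(u_e,v)\le\lambda_e$ for $v\in R_e$.

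Let $\beta,\mu\ge1$. A *$(\beta,\mu)$-selector* is a random choice of a site $g_j(v)$ for every node $v$ and every scale $j$ at which $v$ has a center, with the following properties.

**(S1)** For every $j$-center $c$ of $v$, always $d(g_j(v),c)\le\beta2^j$.

**(S2)** For every site $a$, the *menu* $L(a)=\{g_j(v): v\text{ is }j\text{-close to }a\}$, taken over all nodes and scales, has expected size at most $\mu$.

**(S3)** Let $c$ be a $j$-center of $u$. Let $Q$ be a set of nodes $v$ that are $j$-close to $c$ and satisfy $W(u,v)\le\delta$. Then $\mathbb E\,|g_j(Q)\setminus\{g_j(u)\}|\le\mu\delta/2^j$.

A 0-center is unique, and we always take it as $g_0(v)$. A node is 0-close only to its 0-center. Hence scale 0 satisfies (S1) and (S3), and adds at most the site $a$ to $L(a)$.

```
proc scaled_data_allocation = (instance I)allocation:
begin
  solve the linear program of Section 3.2;
  draw a selector g;
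  draw θ uniformly from [0,1), independently of g;
  for each node v
  do
    j_v := the least scale j with m_v(j) > θ;
    f(v) := g_{j_v}(v)
  od;
  scaled_data_allocation := f
end
```

Fig. 1. Algorithm *scaled_data_allocation*.

The algorithm is shown in Figure 1. Since $m_v(j_v)>0$, node $v$ has a $j_v$-center, so $f(v)$ is defined. A site $t$ has $m_t(0)=1$ and is allocated to itself.

### 5.2 The Cost of the Allocation

Fix a fork $e$, and write $u,R,p_v,z,\lambda$ for $u_e,R_e,p_{e,v},z_e,\lambda_e$. The first lemma will bound the probability that *any* receiver gets a scale different from that of the notifier.

LEMMA 3. *Let $\eta_j=\max_{v\in R}|m_u(j)-m_v(j)|$. Then $\sum_j2^j\eta_j\le32\lambda$.*

PROOF. Let $\ell_j(r,\delta)$ be the length of $[r-2\delta,r+2\delta]\cap[2^j,2^{j+1}]$. Then $\sum_j\ell_j(r,\delta)\le4\delta$.

For $v\in R$, draw $(s,a)$ and $(s',a')$ independently from $p_v$. The distances $d(s,s')$ and $d(a,a')$ differ by at most $2\max\{d(s,a),d(s',a')\}$. The function $\Phi$ is 4-Lipschitz, and $2^j\psi_j$ has slope $-1$ on $[2^j,2^{j+1}]$ and slope 0 elsewhere. Hence

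$$
\begin{aligned}
2^j|m_u(j)-m_v(j)|&\le4\cdot2^j\,\mathbb E\,\big|\psi_j(d(s,s'))-\psi_j(d(a,a'))\big|\\
&\le4\,\mathbb E\big[\ell_j(d(s,s'),d(s,a))+\ell_j(d(s,s'),d(s',a'))\big]\\
&\le8\sum_{s,a}z(s,a)\sum_{s'}x_u(s')\,\ell_j(d(s,s'),d(s,a)).
\end{aligned}
$$

The last step uses symmetry and $p_v\le z$. The final expression does not depend on $v$, and its sum over $j$ is at most $32\lambda$. □

The second lemma deals with the situation of Example 1, where the receivers are placed at a much finer scale than the notifier.

LEMMA 4. *Let $i,j$ be scales with $j\le i-3$, and let $c$ be a $j$-center of $v\in R$. Call a pair $(s,a)$ bad if $d(a,c)<6\cdot2^j$ and $d(s,a)>2^{i-3}$. If $\pi$ is the mass of the bad pairs under $p_v$, then*

$$m_v(j)\le m_u(i-1)+5\pi.$$

PROOF. We claim that every pair $(s,a)$ that is not bad satisfies

$$\Phi(n_v^j(a))\le\Phi(n_u^{i-1}(s))+4\pi. \tag{2}$$

Assume that the left side is positive. Then $a$ is a $j$-center of $v$. So $d(a,c)<4\cdot2^j$, and therefore $d(s,a)\le2^{i-3}$.

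Let $(s',a')$ be any pair that is not bad and has $\psi_j(d(a,a'))>0$. Then $d(a,a')<2^{j+1}\le2^{i-2}$. It follows that $d(a',c)<6\cdot2^j$, and so $d(s',a')\le2^{i-3}$. Hence $d(s,s')<2^{i-1}$ and $\psi_{i-1}(d(s,s'))=1$. Averaging over $(s',a')$ drawn from $p_v$ gives $n_v^j(a)\le n_u^{i-1}(s)+\pi$, which proves (2).

Now average (2) over $(s,a)$ drawn from $p_v$. The bad pairs add at most $\pi$. □

THEOREM 4. *With a $(\beta,\mu)$-selector, algorithm scaled_data_allocation produces an allocation of expected cost at most $2100\,\beta\mu\cdot\mathrm{LP}$.*

PROOF. It suffices to show that $\mathbb E\sum_{b\in f(R)}d(f(u),b)\le2100\beta\mu\lambda$ for the fixed fork.

For each node and scale, fix one center in advance if there is one. Let $c_v$ be the one for $v$ at scale $j_v$. Write $i=j_u$, and for a receiver $v$ write $J=\max\{i,j_v\}$. We divide the receivers into four classes, which depend on $\theta$ but not on the selector. For each class we bound the cost of reaching the sites that it occupies.

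I. *Receivers with $d(c_u,c_v)\ge8\cdot2^J$.* For a site $b$, put

$$Z(b)=\sum_{(s,a):\,b\in L(a)}z(s,a)\,d(s,a).$$

Under $p_v$, pairs of total mass more than $1/2$ satisfy both $d(s,c_u)<2^{i+1}$ and $d(a,c_v)<2^{j_v+1}$. Each such pair has $d(s,a)\ge d(c_u,c_v)/2$ and $f(v)\in L(a)$. So $Z(f(v))\ge d(c_u,c_v)/4$. By (S1),

$$d(f(u),f(v))\le d(c_u,c_v)+2\beta2^J\le2\beta\,d(c_u,c_v)\le8\beta Z(f(v)).$$

The class therefore costs at most

$$8\beta\sum_bZ(b)=8\beta\sum_{s,a}z(s,a)\,d(s,a)\,|L(a)|.$$

By (S2) the expectation is at most $8\beta\mu\lambda$.

Every remaining receiver has $d(c_u,c_v)<8\cdot2^J$, and hence

$$d(f(u),f(v))\le10\beta2^J. \tag{3}$$

II. *Remaining receivers with $j_v=i$.* Fix $\theta$ and apply (S3) with $c=c_u$ and $\delta=\lambda$. In expectation these receivers occupy at most $\mu\lambda/2^i$ sites other than $f(u)$. By (3) their expected cost is at most $10\beta\mu\lambda$.

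III. *Remaining receivers with $j_v\ge i-2$ and $j_v\ne i$.* Here $d(c_u,c_v)<32\cdot2^{j_v}$, so $f(v)\in L(c_u)$. Exactly one of $m_u(J-1)$ and $m_v(J-1)$ exceeds $\theta$. Thus a given value $J\ge1$ can occur only if $|\theta-m_u(J-1)|\le\eta_{J-1}$, an event of probability at most $2\eta_{J-1}$.

For fixed $\theta$, the receivers with this value of $J$ cost at most $10\beta2^J\mu$ in expectation, by (3) and (S2). By Lemma 3 the expected cost of the class is at most

$$\sum_{J\ge1}20\beta\mu\,2^J\eta_{J-1}\le1280\beta\mu\lambda.$$

IV. *Remaining receivers with $j_v\le i-3$.* This time fix the selector. For every scale $i\ge3$ and site $b$, define

$$Z_i(b)=\sum_{(s,a):\ b\in L(a),\ d(s,a)>2^{i-3}}z(s,a).$$

This number does not depend on $\theta$.

Suppose that $j_u=i$ and that a receiver $v$ of this class is allocated to $b$. Apply Lemma 4 with $j=j_v$ and $c=c_v$. Every bad pair $(s,a)$ has $b\in L(a)$, so $\pi\le Z_i(b)$. Consequently

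$$m_u(i-1)\le\theta<m_v(j_v)\le m_u(i-1)+5Z_i(b).$$

So for given $i$ and $b$ the supposition holds with probability at most $5Z_i(b)$. By (3), the cost of the class, averaged over $\theta$, is at most

$$50\beta\sum_{i,b}2^iZ_i(b)\le800\beta\sum_{s,a}z(s,a)\,d(s,a)\,|L(a)|.$$

Here we used that the powers $2^i<8d(s,a)$ sum to at most $16d(s,a)$. Averaging over the selector gives at most $800\beta\mu\lambda$.

The four bounds add up to $2098\beta\mu\lambda$. □

### 5.3 Construction of the Selectors

For a real random variable $Y$ with quantile function $q_Y$, let

$$\operatorname{iq}(Y)=2\int_{1/4}^{3/4}q_Y(y)\,dy$$

be its interquartile mean. We use two properties of it.

First, if $Y$ lies in a closed interval with probability more than $3/4$, then $\operatorname{iq}(Y)$ lies in that interval. Second, $|\operatorname{iq}(Y)-\operatorname{iq}(Y')|\le2\,\mathbb E|Y-Y'|$ for every joint distribution of $Y$ and $Y'$. This follows from the standard inequality $\int_0^1|q_Y-q_{Y'}|\le\mathbb E|Y-Y'|$.

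Below, $X_v$ denotes a random site with distribution $x_v$.

THEOREM 5. *On a path network there is a $(37,\ 4+2\ln k)$-selector.*

PROOF. Put $y_v=\operatorname{iq}(X_v)$. Then $y_v$ is within $2\cdot2^j$ of every $j$-center of $v$, and $|y_u-y_v|\le2W(u,v)$.

Draw one uniformly random order of the sites. For each $j\ge1$, divide the line into cells of length $2^j$, with a uniformly random shift. Let $g_j(v)$ be the first site in the order that lies within $34\cdot2^j$ of the cell containing $y_v$. Such a site exists because a $j$-center qualifies, and (S1) holds with $\beta=37$.

If $v$ is $j$-close to $a$, the interval searched contains $a$. So $g_j(v)$ comes first among the sites from $a$ to $g_j(v)$. The $r$th site in either direction, counting $a$ as the first, has this property with probability $1/r$. Hence $\mathbb E|L(a)|\le2+2\ln k$.

In (S3), all the points $y_v$ lie in $[y_u-2\delta,y_u+2\delta]$. This interval contains $4\delta/2^j$ cell boundaries in expectation, and nodes in the same cell get the same site. □

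On an arbitrary network we need menus of the same size while moving nodes by only $O(\log k/\log\log k)$ times their scale. We use one exponential clock per site, shared by all scales, and a distance penalty with two slopes.

THEOREM 6. *On every network there is a selector with $\beta=O(\log k/\log\log k)$ and $\mu=O(\log k)$.*

PROOF. Put $D_v(t)=\operatorname{iq}(d(t,X_v))$. For all sites $t$, all nodes $u,v$, and every $j$-center $c$ of $v$,

$$|D_v(t)-d(t,c)|\le2\cdot2^j,\qquad|D_u(t)-D_v(t)|\le2W(u,v). \tag{4}$$

Let

$$\gamma=\max\Big\{1,\frac{\ln\ln k}{144}\Big\},\qquad B=100+\frac{\ln k}{\gamma},\qquad
\varphi(r)=\begin{cases}r,&r\le B,\\ B+\gamma(r-B),&r>B.\end{cases}$$

The function $\varphi$ is increasing and $\gamma$-Lipschitz, and $e^{72\gamma}=O(\sqrt{\log k})$.

Draw independent exponential variables $E_t$ of mean 1, one for each site. For $j\ge1$, let $g_j(v)$ be the site $t$ that minimizes

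$$\ln E_t+\varphi(D_v(t)/2^j).$$

Let $\mathcal G$ be the event that all $E_t$ lie in $[1/(4k),\ln(4k)]$. By the union bound it has probability at least $1/2$. The selector is $g$ conditioned on $\mathcal G$. Conditioning at most doubles the expectation of a nonnegative variable, so we compute all expectations below without it.

We need one fact about the clocks. For positive weights $\omega_t$, a number $A>0$, and a set $S$ of sites not containing $b$,

$$\Pr\Big[\frac{E_b}{\omega_b}\le A\frac{E_t}{\omega_t}\text{ for all }t\in S\Big]=\frac{A\omega_b}{A\omega_b+\sum_{t\in S}\omega_t}. \tag{5}$$

This is the probability that one of several independent exponential variables is the smallest. Call $b$ an *$A$-winner* if the event in (5) holds for $S=T\setminus\{b\}$. For $A\ge1$, summing (5) shows that the expected number of $A$-winners is at most $A$.

*Property* (S1). On $\mathcal G$, any two numbers $\ln E_t$ differ by at most $M=\ln(4k\ln(4k))$. Comparing $b=g_j(v)$ with a $j$-center $c$ gives $\varphi(D_v(b)/2^j)\le M+2$. Hence $D_v(b)/2^j\le B+(M+2)/\gamma$. By (4), property (S1) holds with

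$$\beta=B+(M+2)/\gamma+2=O(\log k/\log\log k).$$

*Property* (S3). Let $\tau=\min\{36,\,2\delta/2^j\}$. By (4), $|D_u(t)-D_v(t)|\le\tau2^j$ for all $v\in Q$ and all sites $t$. So every $g_j(v)$ with $v\in Q$ is an $e^{2\gamma\tau}$-winner for the weights $\omega_t=\exp(-\varphi(D_u(t)/2^j))$. The site $g_j(u)$ is one as well. By convexity, the expected number of winners other than $g_j(u)$ is at most

$$e^{2\gamma\tau}-1\le\frac{\tau}{36}\,e^{72\gamma}\le e^{72\gamma}\,\delta/2^j.$$

*Property* (S2). Fix a site $a$. For a scale $j\ge1$, write $r_t=d(a,t)/2^j$. If $v$ is $j$-close to $a$, then $|D_v(t)/2^j-r_t|\le34$ for all $t$. So on $\mathcal G$ the site $b=g_j(v)$ satisfies

$$r_b\le\beta+32\quad\text{and}\quad\ln E_b+\varphi(r_b-34)\le\ln E_t+\varphi(r_t+34)\ \text{ for all }t. \tag{6}$$

Call a site $b$ that satisfies (6) a *candidate* at scale $j$. It is *inner* if $r_b\le B-34$, and *outer* otherwise.

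Order the sites by distance from $a$, breaking ties arbitrarily. If $b$ is an inner candidate at any scale, then $E_b\le e^{68}E_t$ for every earlier site $t$, because $\varphi$ has slope 1 up to $B$. For the $n$th site this has probability at most $e^{68}/n$, by (5). So the expected number of sites that are inner candidates at some scale is $O(\log k)$.

Let $Y_j$ be the expected number of outer candidates at scale $j$. Let $N_j$ be the number of sites within distance $2^j$ of $a$. Put $q=\lceil\log_2(\beta+32)\rceil$ and $G_j=N_{j+q}/N_j$. By telescoping,

$$\sum_j\ln G_j\le q\ln k. \tag{7}$$

We bound $Y_j$ in two ways. First, every candidate is an $e^{68\gamma}$-winner for the weights $e^{-\varphi(r_t)}$. So $Y_j\le e^{68\gamma}$.

Second, an outer candidate $b$ is one of the $N_{j+q}-N_j$ sites with $1<r_b\le2^q$. By (6) it satisfies $E_b\le e^{103-B}E_t$ for each of the $N_j$ sites with $r_t\le1$. So (5) gives

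$$Y_j\le e^{103-B}(G_j-1)\le e^{103-B}G_j\ln G_j.$$

Use the first bound when $\ln G_j\ge B/2$, and the second otherwise. Since $e^{-B/2}\le2/B$, in both cases

$$Y_j\le\frac2B\,\big(e^{68\gamma}+e^{103}\big)\ln G_j.$$

By (7) and $(\ln k)/B\le\gamma$,

$$\sum_jY_j\le2\gamma q\,\big(e^{68\gamma}+e^{103}\big)=O\big(\sqrt{\log k}\,(\log\log k)^2\big)=O(\log k).$$

Hence $\mathbb E|L(a)|=O(\log k)$. □

Both selectors can be sampled in expected polynomial time; the event $\mathcal G$ requires at most two trials on average. As is customary, we treat the sampling of uniform and exponential variables as elementary.

COROLLARY 2. *For static schedules, a randomized polynomial-time algorithm finds an allocation of expected cost $O(\log^2k/\log\log k)\cdot\mathrm{LP}$ on every metric network, and $O(\log k)\cdot\mathrm{LP}$ on every path network.*

Together with (1) and Theorems 1 and 2, this determines the quality of the estimator without any complexity assumption.

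COROLLARY 3. *The supremum of $\mathrm{OPT}/\mathrm{LP}$ over instances with $k$ sites and $\mathrm{LP}>0$ is $\Theta(\log^2k/\log\log k)$. Over path networks it is $\Theta(\log k)$.*

## SUMMARY

Apers's allocation problem with static schedules has been studied for metric channel costs. A construction with three levels forces every allocation either to send updates from a distant notifier to too many sites, or to move many notifiers far from copies that cannot be merged. It yields a gap of order $\log^2k/\log\log k$ for a linear programming estimator and, under the UGC, hardness of approximation of the same order. A randomized rounding algorithm matches this bound. On path networks the corresponding bounds are of order $\log k$. Under the UGC, replication with movable notification nodes therefore makes allocation harder to approximate than nonredundant allocation by a factor of order at least $\log k$.

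## APPENDIX: Proof of Theorem 3

We use the following theorem of Bansal and Khot [3]. *Assuming the UGC, for every $\xi>0$ it is NP-hard to distinguish between two kinds of graphs on $n$ vertices: those with two disjoint independent sets, each of size at least $(1/2-\xi)n$, and those with no independent set of size at least $\xi n$.*

Let the switch system have $\nu$ switches. Let $d_{\min}$ and $d_{\max}$ be the least and greatest distances between distinct sites. Choose rational constants in the following order:

- $\zeta>0$ with $(1-2\zeta)A>\alpha(C+\zeta)$;
- $K\ge A/(\zeta d_{\min})$;
- $\xi>0$ with $2\nu\xi\le\zeta$ and $4\xi\nu Kd_{\max}\le\zeta$.

Given a graph $G$ on $n$ vertices, we construct an instance on the same network.

- For every switch $v$, vertex $x$ of $G$, and sign $\sigma$, create a virtual site $(v,x,\sigma)$. For a site $t$, the symbol $(t,x,\sigma)$ stands for $t$.
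- For every fork $e$, vertex $x$, and sign $\sigma$, create a *light fork* of weight $w_e/(2n)$. Its notifier is $(u_e,x,\sigma)$, and its receivers are the nodes $(v,x,\sigma\varepsilon_{e,v})$ with $v\in R_e$.
- For every switch $v$ and ordered pair $(x,y)$ of adjacent vertices, create a virtual site $[v,x,y]$.
- Make every virtual site $(v,x,\sigma)$ the notifier of one *heavy fork* of weight $K/n$. Each node $[v,x,y]$ is a receiver of exactly two heavy forks, those of $(v,x,+)$ and $(v,y,-)$. Heavy forks have no other receivers.

The construction takes polynomial time.

Suppose first that $G$ has disjoint independent sets $U_+$ and $U_-$, each of size at least $(1/2-\xi)n$. Let $U=U_+\cup U_-$. Put $\chi(x)=-$ on $U_-$ and $\chi(x)=+$ elsewhere, and allocate $(v,x,\sigma)$ to $v^{\sigma\chi(x)}$. For each $x$, the two light forks derived from $e$ are then in the two nominal placements of $e$. So the light forks cost at most $C$.

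Allocate $[v,x,y]$ with $(v,x,+)$ if $x\in U$, and with $(v,y,-)$ otherwise. Adjacent vertices $x,y\in U$ have $\chi(y)=-\chi(x)$, so $(v,x,+)$ and $(v,y,-)$ share a site. Hence the heavy forks of the vertices in $U$ cost nothing.

At most $4\xi\nu n$ heavy forks remain. All nodes of such a fork lie at the two designated sites of one switch, so it costs at most $Kd_{\max}/n$. The total cost is at most $C+\zeta$.

Suppose next that $G$ has no independent set of size at least $\xi n$. We show that every allocation $f$ costs at least $(1-2\zeta)A$. We may assume $\operatorname{cost}(f)<A$.

Call a vertex $x$ *broken* if the heavy fork of some $(v,x,\sigma)$ has positive cost. Such a fork costs at least $Kd_{\min}/n$, so at most $\zeta n$ vertices are broken. For adjacent unbroken vertices $x$ and $y$, the nodes $[v,x,y]$ and $[v,y,x]$ force

$$f(v,x,+)=f(v,y,-),\qquad f(v,x,-)=f(v,y,+).$$

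Order the sites arbitrarily, and fix a switch $v$. By these equations, the unbroken vertices $x$ with $f(v,x,+)<f(v,x,-)$ form an independent set. So do those with the reverse inequality. Therefore all but at most $\zeta n+2\nu\xi n\le2\zeta n$ vertices $x$ satisfy $f(v,x,+)=f(v,x,-)$ for every switch $v$.

For each such $x$, these common values define an allocation $f_x$ of the switch system. The light forks of $x$ cost exactly $\operatorname{cost}(f_x)/n$, which is at least $A/n$. Thus $\operatorname{cost}(f)\ge(1-2\zeta)A$.

Since $(1-2\zeta)A>\alpha(C+\zeta)$, an approximation within the factor $\alpha$ distinguishes the two kinds of graphs. □
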